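\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Differential games with infinitely many types:\\ the logarithmic cost of finite approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study how well a zero-sum differential game with independent private types on both sides is approximated by games with few types. We construct a game in the plane, with two controls per player and an initial position depending continuously on two real types, whose value cannot be estimated from $m$ sampled types with a worst-case error below $c/\log m$. With the same dynamics and payoff, a player who sorts his types into $m$ classes may lose $c/\log\log m$, however he chooses the classes.

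For all games with finite control sets and bounded Lipschitz data, with or without Isaacs' condition, we prove upper bounds which match these two rates up to factors $\log\log m$ and $\log\log\log m$, respectively. To this end we show that the value of a matrix game is a difference of two convex functions of its entries.

\bigskip
\textbf{Key words.} zero-sum differential game; asymmetric information; continuum of types; Isaacs' condition; lower bound; difference of convex functions

\section{Introduction}

Two players steer the system
\begin{equation}\label{dyn}
\dot X_s=f_{ab}(X_s,u_s,v_s),\quad s\in[0,1],\qquad X_0=x_{ab}\in\R^d .
\end{equation}
Player 1 chooses $u$ and pays $g_{ab}(X_1)$ to Player 2, who chooses $v$. The information is distributed as follows.

\noindent- The types $a$ and $b$ are drawn independently, with commonly known laws $p$ and $q$.

\noindent- Only Player 1 learns $a$, and only Player 2 learns $b$.

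\noindent- The controls are public, but the state is not observed.

\medskip
This model goes back to the repeated games of Aumann and Maschler \cite{am} and of Mertens and Zamir \cite{mz}. For differential games with finitely many types, Cardaliaguet \cite{c07} obtained a value under Isaacs' condition. Buckdahn, Quincampoix, Rainer and Xu \cite{bqrx} removed that condition: the upper and lower values along a time partition have a common limit $V(p,q)$ as the mesh vanishes. Their closing remark asks about infinite sets of types.

Existence results for infinitely many types were obtained in \cite{cr,cjq,jqx} for one informed player, and by Jimenez \cite{j21} for two. A standard tool is approximation by finitely supported measures. When one player knows the initial position and the other has no private information, this approximation is cheap. The value is Lipschitz in the law of the position for the Wasserstein distance, so that, for bounded positions, replacing this law by a sample of size $m$ costs a negative power of $m$. Two obstructions of other kinds are known. Sandomirskiy \cite{san} showed that a large state space can slow down convergence in the number of stages. Gensbittel, P\c eski and Renault \cite{gpr} showed that correlated types admit no approximation of bounded size valid for all zero-sum games at once. We know of no earlier determination of the cost of finite approximation for a given differential game with independent types on both sides.

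\medskip
We show here that this cost is exponentially larger than in the one-sided case. Our example is
\begin{equation}\label{ex}
f(x,u,v)=(v,uv),\quad u\in\{-1,1\},\ v\in\{0,1\},\qquad g(x)=|x_2|-|x_1| .
\end{equation}
Only the initial position $x_{ab}\in\R^2$ depends on the types, as is allowed in \cite[Section 7]{bqrx}. We consider two ways of returning to finitely many types. The first is to \emph{sample} $m$ types of each player. The second is to let a player \emph{group} his types into $m$ classes of his choice, and to play according to the class only. For \eqref{ex} the worst-case errors have the exact orders
\[
\frac1{\log m}\qquad\text{and}\qquad\frac1{\log\log m},
\]
respectively (Theorems \ref{lower} and \ref{isaacs}). An accuracy $\epsilon$ thus requires $\exp(c/\epsilon)$ samples, whatever the estimator, and $\exp(\exp(c/\epsilon))$ classes. The reason is that Player 2 can force his opponent to trace out a whole curve, although the payoff depends on the final position only.

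No game with finite control sets and bounded Lipschitz data is much worse. Without Isaacs' condition, and with merely measurable dependence on the types, the two errors are at most
\[
C\,\frac{\log\log m}{\log m}\qquad\text{and}\qquad C\,\frac{\log\log\log m}{\log\log m}
\]
(Theorem \ref{upper}). The usual discretisation does not give these bounds. Its error with $n$ stages can be of order $n^{-1/2}$, as Zamir \cite{z} showed for repeated games, and this leads only to $(\log m)^{-1/2}$. We prove instead that, for each size of matrices, there are compact convex sets $P,Q$ such that the value in mixed strategies of every matrix $M$ is
\[
\val M=\min_{\xi\in P}\langle M,\xi\rangle+\max_{\eta\in Q}\langle M,\eta\rangle .
\]
To our knowledge this formula is new. It allows us to replace a game without Isaacs' condition by one with separated controls, whose discretisation error is of order $1/n$.

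Section 2 fixes the model, and Section 3 analyses the game \eqref{ex}. The formula for matrix games is proved in Section 4 and used in Section 5 to build an auxiliary game. Section 6 contains the lower and upper bounds. In Section 7 we close the gap between them for a class of games which contains \eqref{ex}.

\section{Setting of the game}

Throughout, the control sets $U_1$ and $U_2$ are \emph{finite}. The type sets $A$ and $B$ are Borel subsets of Polish spaces, with probability measures $p$ and $q$. The data $x_{ab}$, $f_{ab}(x,u,v)$ and $g_{ab}(x)$ are Borel in all variables. We assume that, for some constant $L$,
\begin{equation}\label{H}
f_{ab}(\cdot,u,v)\text{ and }g_{ab}\text{ are bounded by }L\text{ and }L\text{-Lipschitz, for all }a,b,u,v.
\end{equation}
The letter $C$ denotes constants depending only on $L$, $|U_1|$ and $|U_2|$. Let $\mathcal U_i$ be the space of measurable controls $[0,1]\to U_i$, with the topology of convergence in measure. Let $\pi=\{0=t_0<t_1<\dots<t_r=1\}$ be a partition with mesh $|\pi|$.

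\begin{definition}
(Random strategies along $\pi$) A strategy of Player 1 is a Borel map $\alpha:A\times[0,1]\times\mathcal U_2\to\mathcal U_1$ such that, for each $k$, the restriction of $\alpha(a,\omega,v)$ to $[0,t_{k+1}]$ depends on $v$ only through its restriction to $[0,t_k]$. Strategies $\beta$ of Player 2 are defined symmetrically.
\end{definition}

The seeds $\omega$ of the two players are uniform, and independent of each other and of the types. One uniform variable can be split into a sequence of independent ones, so for finite type sets this notion is equivalent to that of \cite{bqrx}. By induction on $k$, a pair $(\alpha,\beta)$ determines the controls. We put $\mathcal J(\alpha,\beta)=E[g_{ab}(X_1)]$.

\begin{definition}
The upper and lower values along $\pi$ are
\[
W^\pi(p,q)=\inf_\alpha\sup_\beta\mathcal J(\alpha,\beta),\qquad
V^\pi(p,q)=\sup_\beta\inf_\alpha\mathcal J(\alpha,\beta).
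\]
We define $V^{\pi,m}(p,q)$ as $V^\pi(p,q)$, with the supremum restricted to those $\beta$ which depend on $b$ only through $\kappa(b)$, for some Borel map $\kappa:B\to\{1,\dots,m\}$.
\end{definition}

Corollary \ref{cor} will show that $W^\pi$ and $V^\pi$ have a common limit $V(p,q)$ as $|\pi|\to0$. We write $p_m$ and $q_m$ for the empirical measures of two independent samples of size $m$ from $p$ and $q$. Thus $V(p_m,q_m)$ is the limit value of a game covered by \cite[Theorem 7.1]{bqrx}.

\section{A game in the plane}

In this section $f$ and $g$ are given by \eqref{ex}. Our initial positions will lie in $[-1,1]^2$. Truncating $g$ at $\pm2$ therefore changes no payoff, and \eqref{H} holds. Put
\[
\theta_t=\int_0^tv_s\,ds,\qquad y_t=\int_0^tu_sv_s\,ds .
\]
Player 2 runs the clock $\theta$, and Player 1 can move $y$ only while the clock is running.

Let $\mathcal K$ be the set of $1$-Lipschitz functions on $[0,1]$ which vanish at $0$ and on $[\frac12,1]$. For a continuous function $y$ we write $\|y\|=\int_0^{1/2}|y_s|\,ds$.

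Each type $a$ of Player 1 carries a curve $\gamma_a\in\mathcal K$. The type set of Player 2 is $B=[0,\frac12]\cup B'$, where $B'\subset(\frac12,1]$ is finite. His law $q$ is the Lebesgue measure on $[0,\frac12]$ plus one half of the uniform probability on $B'$. Given signs $\varepsilon(a,b)\in\{-1,1\}$, we set
\begin{equation}\label{init}
x_{ab}=-\bigl(b,\gamma_a(b)\bigr)\ \text{ if }b\le\tfrac12,\qquad
x_{ab}=-\bigl(\tfrac34+\tfrac18\varepsilon(a,b),\,0\bigr)\ \text{ if }b\in B'.
\end{equation}
In these two cases the payoff is, respectively,
\[
|y_1-\gamma_a(b)|-|\theta_1-b|\qquad\text{and}\qquad
|y_1|-\bigl|\theta_1-\tfrac34-\tfrac18\varepsilon(a,b)\bigr| .
\]
So a type $b\le\frac12$ checks whether Player 1 follows his curve, and a type in $B'$ tries to guess a sign. We denote by $E'$ the expectation conditional on $b\in B'$, and by $d_1$ the Wasserstein distance of order one.

\begin{lemma}\label{p2}
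For $b\in B'$, let $\psi_b:C([0,\frac12])\to[-\frac18,\frac18]$ be $1$-Lipschitz for $\|\cdot\|$. If $|\pi|\le\frac18$, then
\[
V^\pi(p,q)\ge-\tfrac1{16}+\tfrac12E'\bigl[\varepsilon(a,b)\psi_b(\gamma_a)\bigr].
\]
If $B'=\{1\}$ and $\tilde q$ is any probability on $B$, then $V^\pi(p,\tilde q)$ is at least the same quantity minus $2d_1(\tilde q,q)$.
\end{lemma}

\paragraph{Proof}
Player 2 plays $v=1$ up to some time and $v=0$ afterwards. A type $b\le\frac12$ stops at time $b$. A type $b\in B'$ stops at time $\frac34+\psi_b(y|_{[0,1/2]})$. This time is at least $\frac58\ge\frac12+|\pi|$, so the rule is a strategy along $\pi$.

Fix a strategy, a type and a seed of Player 1. Let $y^0$ be the path which they produce against $v\equiv1$. It does not depend on $b$. By non-anticipativity $y$ equals $y^0$ until Player 2 stops, and it is constant afterwards. Hence the payoff is at least $\Phi(b)$, where
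\[
\Phi(b)=|y^0_b-\gamma_a(b)|\ \text{ for }b\le\tfrac12,\qquad
\Phi(b)=-\tfrac18+\varepsilon(a,b)\psi_b(y^0)\ \text{ for }b\in B'.
\]
Since $|\psi_b(y^0)-\psi_b(\gamma_a)|\le\|y^0-\gamma_a\|$, we get
\[
\int\Phi\,dq\ge\|y^0-\gamma_a\|-\tfrac1{16}+\int_{B'}\varepsilon(a,b)\psi_b(\gamma_a)\,q(db)-\tfrac12\|y^0-\gamma_a\| .
\]
Taking expectations gives the first assertion.

On $[0,\frac12]$ the function $\Phi$ is $2$-Lipschitz with values in $[0,\frac34]$. If $B'=\{1\}$, then $\Phi(1)\in[-\frac14,0]$, so $\Phi$ is $2$-Lipschitz on all of $B$. This gives the second assertion. $\Box$

\begin{lemma}\label{p1}
Player 1 has a strategy $\alpha$ along $\pi$ with the following property. If $\kappa$ is a Borel map on $B$ and $\beta$ depends on $b$ only through $\kappa(b)$, then
\[
\mathcal J(\alpha,\beta)\le-\tfrac1{16}+\tfrac1{16}E'\Bigl|E'\bigl[\varepsilon(a,b)\mid\gamma_a,\kappa(b)\bigr]\Bigr|+2|\pi| .
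\]
\end{lemma}

\paragraph{Proof}
Put $\delta_t=y_t-\gamma_a(\theta_t)$. On $[t_k,t_{k+1})$ Player 1 plays $1$ if $\delta_{t_k}\le0$, and $-1$ otherwise. In the first case $\delta$ is nondecreasing on this interval, and in the second it is nonincreasing. Its speed is at most $2$. By induction, $|\delta_t|\le2|\pi|$ for all $t$.

For $b\le\frac12$ the payoff is therefore at most
\[
|\gamma_a(\theta_1)-\gamma_a(b)|-|\theta_1-b|+2|\pi|\le2|\pi| .
\]
For $b\in B'$, let $z$ be the projection of $\theta_1-\frac34$ on $[-\frac18,\frac18]$. Since $\gamma_a(\frac34+z)=0$, we have
\[
|\gamma_a(\theta_1)|\le|\theta_1-\tfrac34-z|,\qquad
|\theta_1-\tfrac34-\tfrac18\varepsilon|=|\theta_1-\tfrac34-z|+\tfrac18-\varepsilon z .
\]
So the payoff is at most $-\frac18+\varepsilon z+2|\pi|$. Finally, $|z|\le\frac18$, and $z$ is a function of $\gamma_a$, $\kappa(b)$ and the seed of Player 2. $\Box$

\medskip
We also need many curves which are far apart. We use the classical construction from the study of the metric entropy of Lipschitz functions. Divide $[0,\frac12]$ into $K$ equal intervals, and let $\Lambda_i$ be the tent function with slopes $\pm1$ on the $i$-th one. Let $\chi_K=\sum_i\pm\Lambda_i\in\mathcal K$, with independent fair signs.

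\begin{lemma}\label{curves}
Let $M\ge2$, $K\ge24\log M$, $0<\lambda\le1$ and $\Delta=\lambda/(128K)$. Let $\gamma^1,\dots,\gamma^M$ be independent copies of $\lambda\chi_K+\gamma'$, where $\gamma'$ is a random continuous function independent of $\chi_K$. With probability at least $\frac12$ the following holds:

\smallskip\noindent
$(*)$ for all signs $e_1,\dots,e_M$ there is a function $\psi:C([0,\frac12])\to[-\frac18,\frac18]$, $1$-Lipschitz for $\|\cdot\|$, such that $\psi(\gamma^i)=e_i\Delta$ for every $i$.
\end{lemma}

\paragraph{Proof}
We have $\|\Lambda_i\|=1/(16K^2)$. Fix a continuous function $y$. On the $i$-th interval, at least one of the two functions $\pm\lambda\Lambda_i$ is at $L^1$ distance at least $\lambda/(16K^2)$ from $y$. Hence $\|\lambda\chi_K-y\|\ge\lambda S/(16K^2)$, where $S$ is binomial with parameters $K$ and $\frac12$. Hoeffding's inequality gives
\[
\Pr\bigl(\|\lambda\chi_K-y\|<2\Delta\bigr)\le\Pr(S<K/4)\le e^{-K/8}\le M^{-3}.
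\]
By conditioning and a union bound, with probability at least $\frac12$ the curves $\gamma^i$ are at mutual distances at least $2\Delta$. The prescribed values of $\psi$ are then $1$-Lipschitz. Extend them to a $1$-Lipschitz function and truncate at $\pm\Delta$. $\Box$

\section{Convexity and matrix games}

Let $\mathbf E=\R^{U_1\times U_2}$, with its Euclidean structure. For $M\in\mathbf E$ we put $\val M=\min_\mu\max_\nu\mu^{\top}M\nu$, where $\mu$ and $\nu$ are probability vectors. A function is \emph{sublinear} if it is finite, convex and positively homogeneous, that is, if it is the support function of a nonempty compact convex set. We denote by $\mathcal D$ the class of differences of two sublinear functions.

The next two lemmas are homogeneous versions of the mixing lemma and of the implicit function theorem of Vesel\'y and Zaj\'\i\v cek \cite{vz}. We prove them in the form we need.

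\begin{lemma}\label{mix}
Let $F_1,\dots,F_k\in\mathcal D$. If $F$ is continuous, positively homogeneous, and $F(x)\in\{F_1(x),\dots,F_k(x)\}$ for every $x$, then $F\in\mathcal D$.
\end{lemma}

\paragraph{Proof}
After adding the same sublinear function to $F$ and to all $F_i$, we may assume that the $F_i$ are sublinear. Put $\Sigma=\sum_{i,j}\max(F_i,F_j)$. It suffices to show that $F+\Sigma$ is convex.

Fix $x$. By continuity, for every small enough $y$ there are $i,j$ with
\[
F(x+y)=F_i(x+y),\quad F(x-y)=F_j(x-y),\quad F_i(x)=F_j(x)=F(x).
\]
The function $G=F+\max(F_i,F_j)$ is at least $F_i+F_j$ at $x\pm y$, and equals it at $x$. So $G(x+y)+G(x-y)\ge2G(x)$. The other terms of $\Sigma$ are convex, so $F+\Sigma$ satisfies the same inequality.

A continuous function with this local property is convex. Otherwise its difference with some chord would have a positive maximum, and the property would fail at the first point of the segment where this maximum is attained. $\Box$

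\begin{lemma}\label{impl}
Let $R\in\mathcal D$ be defined on $\mathbf E\times\R$, and let $\tau:\mathbf E\to\R$ be continuous and positively homogeneous. Assume that, for all $M$,
\[
R(M,\tau(M))=0,\qquad R(M,t)\ge t-\tau(M)\ \text{ for }t>\tau(M).
\]
Then $\tau\in\mathcal D$.
\end{lemma}

\paragraph{Proof}
Put $\delta=\frac18$. Write $R$ as the difference of the support functions of two compact convex sets, and cut these sets into thin slabs according to the last coordinate. This gives
\[
R(M,t)=\max_i\bigl(\lambda_it+\phi_i(M,t)\bigr)-\max_j\bigl(\lambda'_jt+\phi'_j(M,t)\bigr),
\]
with finitely many indices, where $\phi_i$ and $\phi'_j$ are sublinear and $\delta$-Lipschitz in $t$.

Given $M$, some pair $(i,j)$ attains both maxima along a sequence $t\downarrow\tau(M)$, and hence also at $\tau(M)$. The assumptions imply that $\lambda:=\lambda_i-\lambda'_j\ge1-2\delta=\frac34$, and that $\tau(M)$ solves
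\begin{equation}\label{fix}
\lambda t=\phi'_j(M,t)-\phi_i(M,t).
\end{equation}
For each pair $(i,j)$ with $\lambda\ge\frac34$ and each $M$, equation \eqref{fix} has a unique solution $\tau_{ij}(M)$, because $2\delta<\lambda$. By Lemma \ref{mix}, it remains to prove that $\tau_{ij}\in\mathcal D$.

Consider the system
\[
s=\lambda^{-1}\bigl[\phi'_j(M,s-s')+\delta(s+s')\bigr],\qquad
s'=\lambda^{-1}\bigl[\phi_i(M,s-s')+\delta(s+s')\bigr].
\]
Its right sides are sublinear in $(M,s,s')$ and nondecreasing in $s$ and in $s'$. Therefore the iterates starting from $(0,0)$ are sublinear functions of $M$. They converge, since the system is a contraction for the maximum norm, with ratio at most $4\delta/\lambda\le\frac23$. The limits $s(M)$ and $s'(M)$ are sublinear, and their difference solves \eqref{fix}. $\Box$

\begin{proposition}\label{dc}
(Separation) There are compact convex sets $P,Q\subset\mathbf E$ such that
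\[
\val M=\min_{\xi\in P}\langle M,\xi\rangle+\max_{\eta\in Q}\langle M,\eta\rangle\qquad\text{for all }M\in\mathbf E.
\]
\end{proposition}

\paragraph{Proof}
The assertion means that $\val\in\mathcal D$. We use the following quantity, which is a distance to ill-posedness in the sense of Renegar \cite{ren}:
\[
\rho(M)=\min\bigl\{|(M^{\top}x)^+|:\ x\in\R^{U_1},\ x\ge0,\ |x|=1\bigr\}.
\]
It is continuous and positively homogeneous.

Step 1. We show that $\rho\in\mathcal D$. Suppose that $\rho(M)>0$, and let $x$ be a minimiser. Let $I$ be the support of $x$, let $J$ be that of $(M^{\top}x)^+$, and let $M_{IJ}$ be the corresponding submatrix. The map $x\mapsto|(M^{\top}x)^+|^2$ is $C^1$, with gradient $2M(M^{\top}x)^+$. Lagrange's rule in the variables $x_I>0$ gives $M_{IJ}M_{IJ}^{\top}x_I=\lambda x_I$ for some $\lambda$. Taking the scalar product with $x_I$ yields $\lambda=\rho(M)^2$.

So $\rho(M)$ is always zero or a singular value of a submatrix of $M$. The sum of the $k$ largest singular values is a norm (the Ky Fan norm), so the $k$-th singular value of a given submatrix belongs to $\mathcal D$. Lemma \ref{mix} gives $\rho\in\mathcal D$.

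Step 2. Let $\mathbf 1$ be the matrix whose entries all equal one. Suppose that $\val M=0$. An optimal strategy of Player 1 shows that $\rho(M)=0$. Moreover, for every unit vector $x\ge0$, some coordinate of $M^{\top}x$ is nonnegative, and $\sum_ux_u\ge1$. Hence $\rho(M+t\mathbf 1)\ge t$ for $t>0$. For general $M$ we have $\val(M+t\mathbf 1)=\val M+t$. So Lemma \ref{impl} applies with $R(M,t)=\rho(M+t\mathbf 1)$ and $\tau=-\val$. $\Box$

\section{The auxiliary game}

We return to the general setting of Section 2. Let $(\mathbf e(u,v))$ be the canonical basis of $\mathbf E$. Let $F_{ab}(x):\mathbf E\to\R^d$ be the linear map which sends $\mathbf e(u,v)$ to $f_{ab}(x,u,v)$. For a Lipschitz path $Z$ in $\mathbf E$ with $Z_0=0$, put
\[
G_{ab}(Z)=g_{ab}(X_1),\qquad\text{where }\dot X=F_{ab}(X)\dot Z,\quad X_0=x_{ab}.
\]
The payoff of the differential game corresponds to $Z_t=\int_0^t\mathbf e(u_s,v_s)\,ds$.

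\begin{lemma}\label{path}
If the velocities of $Z$ and $Z'$ are basis vectors or elements of $P+Q$, then
\[
|G_{ab}(Z)-G_{ab}(Z')|\le C\Bigl(|Z_1-Z'_1|+\int_0^1|Z_s-Z'_s|\,ds\Bigr).
\]
\end{lemma}

\paragraph{Proof}
Write $F=F_{ab}$ and $D=Z-Z'$. The map $s\mapsto F(X'_s)$ is $C$-Lipschitz, and integration by parts gives
\[
X_t-X'_t=\int_0^t\bigl(F(X_s)-F(X'_s)\bigr)\dot Z_s\,ds+F(X'_t)D_t-\int_0^t\Bigl(\frac d{ds}F(X'_s)\Bigr)D_s\,ds .
\]
We conclude by Gronwall's lemma. $\Box$

\medskip
For $n\ge2$, choose $\frac1n$-nets $P_n\subset P$ and $Q_n\subset Q$ with at most $n^C$ points. The auxiliary game $\Gamma_n$ has the same types as the original one, and $n$ stages. At stage $l$ the players simultaneously choose $\xi_l\in P_n$ and $\eta_l\in Q_n$, and these choices are then announced. A history $h=(\xi_l,\eta_l)_{l\le n}$ defines a path $Y^h$ starting from $0$, with velocity $\xi_l+\eta_l$ on $I_l=[\frac{l-1}n,\frac ln)$. The payoff is $G_{ab}(Y^h)$. The number $N$ of histories satisfies
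\begin{equation}\label{N}
\log N\le Cn\log n .
\end{equation}

Represent a pure strategy by the indicator vector of the histories compatible with it. Let $\mathcal S_1,\mathcal S_2\subset[0,1]^N$ be the convex hulls of these vectors for the two players. Random strategies then correspond to Borel maps $\sigma:A\to\mathcal S_1$ and $\tau:B\to\mathcal S_2$, and the expected payoff is
\[
\iint\sum_h\sigma_h(a)\tau_h(b)G_{ab}(Y^h)\,p(da)\,q(db).
\]
The sets of such maps are convex and weakly compact in $L^2$. The payoff is bilinear and weakly continuous in each variable. By Sion's minimax theorem, $\Gamma_n$ has a value $w_n(p,q)$, and both players have optimal strategies.

To compare the two games we use the guide method of Krasovskii and Subbotin \cite{ks}. We combine it with the fact that separated controls can be delayed at a cost of first order; see \cite{bw} for an estimate of this order under complete information.

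\begin{proposition}\label{sim}
Suppose that $\sigma$ guarantees at most $w$ in $\Gamma_n$. Then Player 1 has a strategy along $\pi$ which depends on $a$ only through $\sigma(a)$ and guarantees at most $w+C(n^{-1}+|\pi|^{1/2})$. The symmetric statement holds for Player 2.
\end{proposition}

\paragraph{Proof}
Step 1. Choose in a Borel way an optimal strategy $\mu(M)$ of Player 1 in the matrix game $M$, and a maximiser $\eta(M)$ of $\langle M,\cdot\rangle$ on $Q$. Fix $\xi_0\in P_n$. Player 1 draws a pure strategy of $\Gamma_n$ according to $\sigma(a)$. He also draws independent uniform variables $\zeta_0,\zeta_1,\dots$. He then computes a guide $\tilde Z$ with $\tilde Z_0=0$, the difference $D=Z-\tilde Z$, and a history $h$, by the following rules.

\noindent- On $[t_k,t_{k+1})$ he plays a constant control, drawn from $\mu(D_{t_k})$ by means of $\zeta_k$.

\noindent- For $s\in[t_k,t_{k+1})\cap I_l$ he sets $\tilde\eta_s=\eta(D_{t_k})$ and $\frac d{ds}\tilde Z_s=\xi_{l-1}+\tilde\eta_s$.

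\noindent- The action $\xi_l$ is the one prescribed by his pure strategy against $\eta_1,\dots,\eta_{l-1}$.

\noindent- The action $\eta_l$ is the first point of $Q_n$, in a fixed order, within $\frac1n$ of $\bar\eta_l=n\int_{I_l}\tilde\eta_s\,ds\in Q$.

\noindent Since $D_{t_k}$ is known to him at time $t_k$, this is a strategy along $\pi$.

Step 2. Fix a strategy $\beta$ of Player 2. Condition on the types, the seed of Player 2, the pure strategy drawn by Player 1, and $\zeta_0,\dots,\zeta_{k-1}$. This determines $D_{t_k}$, as well as $v$ and $\tilde Z$ on $[t_k,t_{k+1}]$. For almost every $s$ in this interval, the conditional expectation of $\langle D_{t_k},\dot Z_s\rangle$ is at most $\val D_{t_k}$. By Proposition \ref{dc}, $\langle D_{t_k},\frac d{ds}\tilde Z_s\rangle\ge\val D_{t_k}$. Hence
\[
E|D_t|^2\le E|D_{t_k}|^2+C(t-t_k)^2\qquad\text{for }t\in[t_k,t_{k+1}],
\]
and $E|D_t|^2\le C|\pi|$ for all $t$. Moreover,
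\begin{equation}\label{shift}
\tilde Z_{l/n}-Y^h_{l/n}=\frac{\xi_0-\xi_l}n+\frac1n\sum_{i\le l}(\bar\eta_i-\eta_i),
\end{equation}
so that $|\tilde Z_t-Y^h_t|\le C/n$ for all $t$. Lemma \ref{path} yields
\[
E[G_{ab}(Z)]\le E[G_{ab}(Y^h)]+C(n^{-1}+|\pi|^{1/2}).
\]

Step 3. The rules which define $u$, $\tilde Z$ and $(\eta_l)$ can be run against $\beta$ for an arbitrary sequence $(\xi_l)$. Because the guide uses $\xi_{l-1}$ on $I_l$, they express $\eta_l$ as a function of $\xi_1,\dots,\xi_{l-1}$, the type $b$, the seed of Player 2 and $(\zeta_k)$. The last three are independent of $a$ and of the pure strategy drawn by Player 1. So these rules define a random strategy of Player 2 in $\Gamma_n$, and $E[G_{ab}(Y^h)]\le w$.

Player 2 proceeds in the same way with $D=\tilde Z-Z$. He plays optimally in the matrix game $D_{t_k}$, and gives the guide the velocity $\xi+\eta_{l-1}$, where $\xi$ minimises $\langle D_{t_k},\cdot\rangle$ on $P$. $\Box$

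\begin{corollary}\label{cor}
As $|\pi|\to0$, the values $V^\pi(p,q)$ and $W^\pi(p,q)$ have a common limit $V(p,q)$, and $|V(p,q)-w_n(p,q)|\le C/n$.
\end{corollary}

\paragraph{Proof}
We have $V^\pi\le W^\pi$. So, by Proposition \ref{sim}, both lie within $C(n^{-1}+|\pi|^{1/2})$ of $w_n$, for every $n$. $\Box$

\begin{lemma}\label{sample}
We have $E|w_n(p_m,q_m)-w_n(p,q)|\le2L(N+1)/\sqrt m$.
\end{lemma}

\paragraph{Proof}
Let $\sigma$ be optimal for $(p,q)$. Put $r_h(b)=\int\sigma_h(a)G_{ab}(Y^h)\,p(da)$, and define $r^m_h(b)$ in the same way with $p_m$. Let $\varphi(b)=\max_{\tau\in\mathcal S_2}\sum_h\tau_hr_h(b)$. Then $|\varphi|\le L$ and $\int\varphi\,dq=w_n(p,q)$. Using $\sigma$ in the sampled game gives
\[
w_n(p_m,q_m)-w_n(p,q)\le\Bigl|\int\varphi\,d(q_m-q)\Bigr|+\sum_h\int|r_h^m-r_h|\,dq_m .
\]
The two samples are independent, so each of the $N+1$ terms on the right has expectation at most $L/\sqrt m$. An optimal strategy of Player 2 bounds the opposite difference. $\Box$

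\section{Speed of the approximation}

We begin with the lower bounds. As in Dudley's work on empirical measures \cite{dud}, the slow convergence comes from large metric entropy. The comparison with a randomly chosen support in part (i) is a usual device in the estimation of transport distances; see for instance \cite{nwr}.

\begin{theorem}\label{lower}
(Lower bounds) Let $f$ and $g$ be given by \eqref{ex}. There is an absolute constant $c>0$ with the following properties.

There are compact sets $A,B\subset[0,1]$, a continuous map $(a,b)\mapsto x_{ab}\in[-1,1]^2$, and probabilities $p^*$ on $A$ and $q$ on $B$, such that for all large $m$:

(i) for every Borel function $\hat V:A^m\times B^m\to\R$ there is a probability $p$ on $A$ such that, for independent samples from $p$ and $q$,
\[
E\bigl|\hat V(a_1,\dots,a_m,b_1,\dots,b_m)-V(p,q)\bigr|\ge\frac c{\log m};
\]

(ii) for the fixed law $p^*$,
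\[
E\bigl[V(p^*_m,q_m)\bigr]-V(p^*,q)\ge\frac c{\log m\,(\log\log m)^2}.
\]

(iii) Moreover, for each large $m$ there are compact type sets in $[0,1]$, laws $p,q$ on them and a continuous map $x_{ab}\in[-1,1]^2$, depending on $m$, such that for every partition $\pi$
\[
V(p,q)-V^{\pi,m}(p,q)\ge\frac c{\log\log m}-2|\pi| .
\]
\end{theorem}

\paragraph{Proof}
The space $\mathcal K\times\{-1,1\}$ is compact for the uniform metric. It is therefore the image of the Cantor set $A\subset[0,1]$ under a continuous map $a\mapsto(\gamma_a,\varepsilon_a)$. Taking the smallest preimage gives a Borel section of this map. Through it we regard laws on $\mathcal K\times\{-1,1\}$ as laws on $A$. Take $B'=\{1\}$ and $\varepsilon(a,1)=\varepsilon_a$, and define $B$, $q$ and $x_{ab}$ as in Section 3. The map \eqref{init} is continuous. By Lemma \ref{p1}, and Lemma \ref{p2} with $\psi=0$,
\begin{equation}\label{indep}
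V(p,q)=-\tfrac1{16}\quad\text{if, under }p,\ \varepsilon_a\text{ is a fair sign independent of }\gamma_a .
\end{equation}

(i) Apply Lemma \ref{curves} with $M=m^2$, $K=\lceil24\log M\rceil$, $\lambda=1$ and $\gamma'=0$. Fix curves $\gamma^1,\dots,\gamma^M\in\mathcal K$ satisfying $(*)$. Let $p^0$ be uniform on $\{\gamma^1,\dots,\gamma^M\}\times\{-1,1\}$. For $e\in\{-1,1\}^M$, let $p^e$ be uniform on the $M$ points $(\gamma^i,e_i)$. By \eqref{indep} and Lemma \ref{p2},
\[
V(p^e,q)\ge V(p^0,q)+\Delta/2\qquad\text{for every }e.
\]
Draw $e$ uniformly, and draw $m$ independent uniform indices in $\{1,\dots,M\}$. With probability at least $\frac12$ the indices are distinct, and then the corresponding signs $e_i$ are independent and fair. So a sample from $p^e$ can be coupled with a sample from $p^0$ in such a way that they coincide with probability at least $\frac12$. Use the same sample from $q$ in both cases. When the samples coincide, the two errors of $\hat V$ add up to at least $\Delta/2$. Hence the expected error is at least $\Delta/8$ for $p^0$ or for some $p^e$. Finally, $\Delta/8\ge c/\log m$.

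(ii) Let $p^*$ be the law of $(\gamma,\varepsilon)$, where
\[
\gamma=\sum_{k\ge1}\frac{\chi_{2^k}}{k(k+1)}\in\mathcal K,
\]
the curves $\chi_{2^k}$ are independent, and $\varepsilon$ is an independent fair sign. Then $V(p^*,q)=-\frac1{16}$ by \eqref{indep}. Let $k$ be the smallest integer with $2^k\ge24\log m$. Lemma \ref{curves} applies to the sampled curves, with $M=m$, $K=2^k$ and $\lambda=1/(k(k+1))$. When $(*)$ holds, we use Lemma \ref{p2} with the function $\psi$ associated with the sampled signs. Otherwise we use it with $\psi=0$.

The distance $d_1(q_m,q)$ is the $L^1$ distance between two distribution functions on $[0,1]$, so its expectation is at most $1/(2\sqrt m)$. Therefore
\[
E\bigl[V(p^*_m,q_m)\bigr]\ge-\frac1{16}+\frac\Delta4-\frac1{\sqrt m},\qquad\Delta=\frac1{128\,k(k+1)2^k}.
\]
Since $2^k<48\log m$, this proves (ii).

(iii) Let $M=\lceil(\log m)^2\rceil$, and for this $M$ take $K$, $\Delta$ and $\gamma^1,\dots,\gamma^M$ as in (i). Let $a$ be uniform on $\{1,\dots,M\}$, with $\gamma_a=\gamma^a$. Let $B'=\{-1,1\}^M$ and $\varepsilon(a,b)=b_a$. We identify both finite sets with subsets of $(\frac12,1]$. By $(*)$ and Lemma \ref{p2}, $V(p,q)\ge-\frac1{16}+\frac\Delta2$.

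Let $\kappa:B\to\{1,\dots,m\}$ be Borel. For each class $j$, choose $s^j\in\{-1,1\}^M$ whose coordinates have the signs of those of $E'[b\mid\kappa(b)=j]$. The standard bound on the maximum of $m$ sums of independent signs gives
\[
E'\bigl|E'[b_a\mid a,\kappa(b)]\bigr|=\frac1ME'\langle b,s^{\kappa(b)}\rangle
\le\frac1ME'\max_{j\le m}\langle b,s^j\rangle\le\sqrt{\frac{2\log m}M}.
\]
By Lemma \ref{p1}, $V^{\pi,m}(p,q)\le-\frac1{16}+(\log m)^{-1/2}+2|\pi|$. Since $\Delta$ is of order $1/\log\log m$, assertion (iii) follows. $\Box$

\begin{theorem}\label{upper}
(Upper bounds) Consider any game with finite control sets and independent types which satisfies \eqref{H}. Isaacs' condition is not assumed. For all $m\ge100$ and all partitions $\pi$,
\begin{align*}
E\bigl|V(p_m,q_m)-V(p,q)\bigr|&\le C\,\frac{\log\log m}{\log m},\\
V(p,q)-V^{\pi,m}(p,q)&\le C\,\frac{\log\log\log m}{\log\log m}+C|\pi|^{1/2}.
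\end{align*}
The constant depends only on $L$, $|U_1|$ and $|U_2|$.
\end{theorem}

\paragraph{Proof}
The left sides are at most $2L$, so we may assume that $m$ is large. Corollary \ref{cor}, applied to $(p,q)$ and to $(p_m,q_m)$, and Lemma \ref{sample} give
\[
E|V(p_m,q_m)-V(p,q)|\le C/n+CN/\sqrt m .
\]
By \eqref{N} we can choose $n\ge\log m/(C\log\log m)$ with $N\le m^{1/4}$. This proves the first bound.

For the second, divide $[0,1]^N$ into $(nN)^N$ cubes of side $1/(nN)$. Select a point of $\mathcal S_2$ in each cube which meets $\mathcal S_2$. Take an optimal strategy $\tau$ in $\Gamma_n$, and replace $\tau(b)$ by the point selected in its cube. The new strategy takes at most $(nN)^N$ values and guarantees $w_n-L/n$. If $(nN)^N\le m$, then Proposition \ref{sim} and Corollary \ref{cor} give
\[
V^{\pi,m}(p,q)\ge V(p,q)-C(n^{-1}+|\pi|^{1/2}).
\]
By \eqref{N}, this condition holds for some $n\ge\log\log m/(C\log\log\log m)$. $\Box$

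\section{The case of a driving term with Isaacs' condition}

Suppose now that
\begin{equation}\label{fact}
f_{ab}(x,u,v)=F_{ab}(x)\,\mathbf e(u,v),
\end{equation}
where $\mathbf e$ is a map from $U_1\times U_2$ to some Euclidean space $\mathbf E$, and the linear maps $F_{ab}(x)$ are bounded by $L$ and $L$-Lipschitz in $x$. Suppose also that $\mathbf e$ satisfies Isaacs' condition:
\begin{equation}\label{isa}
H(M):=\min_u\max_v\langle M,\mathbf e(u,v)\rangle=\max_v\min_u\langle M,\mathbf e(u,v)\rangle,\qquad M\in\mathbf E.
\end{equation}
The game \eqref{ex} is of this form, with $\mathbf e(u,v)=(v,uv)$ and $H(M)=(M_1-|M_2|)^+$.

\begin{theorem}\label{isaacs}
Under the assumptions of Theorem \ref{upper}, together with \eqref{fact} and \eqref{isa},
\[
E\bigl|V(p_m,q_m)-V(p,q)\bigr|\le\frac C{\log m},\qquad
V(p,q)-V^{\pi,m}(p,q)\le\frac C{\log\log m}+C|\pi|^{1/2},
\]
where $C$ now depends also on $\mathbf e$. In particular, the orders in Theorem \ref{lower} (i) and (iii) are exact.
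\end{theorem}

\paragraph{Proof}
The function $H$ is a continuous selection of finitely many linear forms. The proof of Lemma \ref{mix} writes it as the difference of the piecewise linear sublinear functions $H+\Sigma$ and $\Sigma$. So the formula of Proposition \ref{dc} holds for $H$, with polytopes $P$ and $Q$.

We repeat Section 5 with the present map $\mathbf e$, using the matrix $(\langle M,\mathbf e(u,v)\rangle)_{u,v}$ in place of $M$. We take for $P_n$ and $Q_n$ the sets of vertices, so that $\log N\le Cn$. The nets were used only to bound the sum in \eqref{shift}. It is therefore enough to choose vertices $\eta_l$, depending on $\bar\eta_1,\dots,\bar\eta_l$, such that $|\sum_{i\le l}(\bar\eta_i-\eta_i)|\le C$.

Let $\lambda_l(\eta)$, $\eta\in Q_n$, be barycentric coordinates of $\bar\eta_l$, chosen in a Borel way. Put $k_l(\eta)=\sum_{i\le l}(\lambda_i(\eta)-\mathbf 1_{\{\eta_i=\eta\}})$, and let $\eta_l$ maximise $k_{l-1}+\lambda_l$. The coordinates of this last vector add up to one, so its maximum is positive. By induction, all coordinates of $k_l$ exceed $-1$. Since their sum is zero, they are bounded by $|Q_n|$, which gives the required estimate. The same rule serves for $P$.

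In the proof of Theorem \ref{upper} we can now take $n$ of order $\log m$ and $\log\log m$, respectively. $\Box$

\begin{remark}
We do not know whether the factors $\log\log m$ and $\log\log\log m$ in Theorem \ref{upper} are needed when \eqref{isa} fails. Our upper bounds also leave open the case of infinite compact control sets, which \cite{bqrx} allows. Finally, the example uses a nonlinear terminal payoff. It would be interesting to know whether sampling can be equally slow for the Mertens--Zamir value of a repeated game with a fixed finite family of payoff matrices.
\end{remark}

\end{document}
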